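\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry,times,hyperref}
\newcommand{\xhdr}[1]{\paragraph*{\bf #1.}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\tran{^{\top}}
\def\e{{\bf e}}
\def\one{{\bf 1}}
\def\C{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Exact Limits on the Fair Assignment of Risk Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Mullainathan, and Raghavan showed that a risk score can be calibrated within groups and balanced for both classes only if prediction is perfect or base rates are equal. We strengthen their theorem to a necessary and sufficient condition for a non-constant fair score to exist, for any number of groups. We also strengthen its approximate version: we determine the smallest achievable violation of fairness on every instance to within a factor of five, and we find the best possible function in the original statement. Finally, for any fixed number of groups, we give polynomial-time algorithms that minimize the violation and, when base rates are equal, minimize loss subject to exact fairness, with logarithmic dependence on the precision. These results answer the two algorithmic questions left open in the original paper.
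\end{abstract}

\section{Introduction}

Courts, lenders, and doctors often summarize what they know about a person in a single number, an estimate of the probability of some outcome. When the people being scored come from different groups, we would like this number to work equally well for all of them.

\xhdr{Three guarantees}
Kleinberg, Mullainathan, and Raghavan \cite{kmr} (henceforth KMR) studied three ways to make this wish precise. A score is {\em calibrated within groups} if it can be read as a probability in each group separately. It is {\em balanced for the positive class} if the people who have the outcome receive the same average score in every group, and {\em balanced for the negative class} if the same holds for those who do not. KMR proved that the three guarantees are incompatible unless the outcome is perfectly predictable or equally common in the groups. They also showed that meeting the guarantees approximately requires being close to one of these two exceptions.

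\xhdr{An example}
It is tempting to conclude that fairness is cheap near the exceptions. But consider a disease that affects half of each of two groups, and a test that almost always gives the right answer. Its one defect is that it is inconclusive for a tiny fraction of the first group, half of whom are ill. The base rates are equal and prediction is nearly perfect. Nevertheless, as we will see, the only fair score based on the test result gives everybody the number $1/2$.

\xhdr{The present work: From necessary conditions to characterizations}
The example points to a second obstacle to fairness, unrelated to base rates. We identify it and show that there is no third. We then determine how much unfairness a given population forces on us, and how accurate a fair score can be.

\subsection{Formulating the Problem}

We work in the model of \cite{kmr}, with $k\ge2$ groups.

\xhdr{Instances}
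There are $n$ feature vectors $\sigma$. A member of group $t$ has feature vector $\sigma$ with probability $a_{t\sigma}$, and then belongs to the positive class with probability $p_\sigma$. Every $\sigma$ occurs in some group. Let $A$ be the $k\times n$ matrix with rows $a_t\tran$, let $P=\mathrm{diag}(p)$, and let $\e\in\R^n$ and $\one\in\R^k$ be all-ones vectors. The instance allows {\em perfect prediction} if every $p_\sigma$ is $0$ or $1$.

The {\em base rate} of group $t$ is $\rho_t=a_t\tran p$, which we assume lies in $(0,1)$. We number the groups so that $\rho_1$ is the smallest base rate and $\rho_2$ the largest, and put
\[
\Delta=\rho_2-\rho_1,\qquad \rho=(\rho_1+\rho_2)/2 .
\]
The distributions of features in the positive and negative classes of group $t$ are
\[
\pi_t^+=Pa_t/\rho_t,\qquad \pi_t^-=(I-P)a_t/(1-\rho_t).
\]

\xhdr{Risk assignments}
A {\em risk assignment} is a finite list of bins $(X_b,v_b)$, with $X_b\in\R^n_{\ge0}$, $\sum_bX_b=\e$, and $v_b\in[0,1]$. A fraction $X_{b\sigma}$ of the people with feature vector $\sigma$ go to bin $b$ and receive the score $v_b$. The assignment thus sees a person's group only to the extent that $\sigma$ reveals it. It is {\em non-trivial} if two non-empty bins have different scores.

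The vector of {\em expected scores} is $g=\sum_bv_bX_b\in[0,1]^n$. The average scores of the negative and positive classes of group $t$, and the {\em loss} per member of the group, are
\[
x_t=g\tran\pi_t^-,\qquad y_t=g\tran\pi_t^+,\qquad
\ell_t=(1-\rho_t)x_t+\rho_t(1-y_t).
\]

\xhdr{Fairness properties}
Define the {\em calibration error} of group $t$ and the {\em imbalance} by
\[
\kappa_t=\sum_b\left|a_t\tran(P-v_bI)X_b\right|,\qquad
\beta(g)=\max_{t,t'}\,\max\{x_t-x_{t'},\ y_t-y_{t'}\}.
\]
The three conditions of KMR are that (A) every $\kappa_t$ is zero, (B) the $x_t$ are all equal, and (C) the $y_t$ are all equal. An assignment is {\em calibrated} if it satisfies (A), and {\em fair} if it satisfies all three. It is {\em $\eps$-fair} if $\beta(g)$ and every $\kappa_t$ are at most $\eps$. We write $\eps^*$ for the infimum of the $\eps$ for which the instance has an $\eps$-fair assignment.\footnote{Merging bins of equal score preserves $g$ and cannot increase $\kappa_t$, so $\eps^*$ is the same whether calibration error is summed over bins or over scores.}

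\subsection{What is Achievable: The Main Theorems}

Let $H^+$ be the affine hull of $\pi_1^+,\dots,\pi_k^+$, and let $H^-$ be the affine hull of $\pi_1^-,\dots,\pi_k^-$. With two groups, each is a line or a point.

\begin{theorem}\label{thm:exact}
An instance has a non-trivial fair assignment if and only if
\begin{itemize}
\item[(i)] it allows perfect prediction or has equal base rates, and
\item[(ii)] $H^+$ and $H^-$ are disjoint.
\end{itemize}
In that case two bins suffice. For rational instances with any number of groups, the conditions can be tested and the assignment constructed in polynomial time.
\end{theorem}

The necessity of (i) is Theorem 1.1 of \cite{kmr}. KMR asked whether the existence of a non-trivial fair assignment can be decided in polynomial time, having shown that the problem is NP-complete when feature vectors cannot be split between bins.

For the approximate version, take any $g\in[0,1]^n$, let $\bar x=(x_1+x_2)/2$ and $\bar y=(y_1+y_2)/2$, and define
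\[
R(g)=\max\left\{\frac{\bar x}{\rho},\ \frac{1-\bar y}{1-\rho}\right\},\qquad
\phi(g)=\max\left\{\beta(g),\ \frac{\Delta R(g)}3\right\},\qquad
\Phi=\min_{g\in[0,1]^n}\phi(g).
\]
Here $R$ is a relative error, equal to $0$ for a perfect score and $1$ for the constant score $\rho$. The number $\Phi$ depends only on the instance, and is the value of a linear program in $n+1$ variables.

\begin{theorem}\label{thm:approx}
Every instance satisfies $\Phi\le\eps^*\le5\Phi$. More precisely:
\begin{itemize}
\item[(i)] The expected scores $g$ of any $\eps$-fair assignment satisfy $\phi(g)\le\eps$.
\item[(ii)] For any $g\in[0,1]^n$ with $R(g)\le1$, there is a $5\phi(g)$-fair assignment with two bins whose expected scores $g'$ satisfy $1-R(g')\ge(1-R(g))^2$.
\end{itemize}
\end{theorem}

Theorem 1.2 of \cite{kmr} is instead a worst-case statement for two groups, with multiplicative tolerances. Its hypotheses are that, for all $t,t',b$,\footnote{The arXiv version of \cite{kmr} prints $1-\eps$ on both sides of (A$'$). We read the upper factor as $1+\eps$.}
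\begin{gather}
(1-\eps)\,v_b\,a_t\tran X_b\le a_t\tran PX_b\le(1+\eps)\,v_b\,a_t\tran X_b,\tag{A$'$}\\
(1-\eps)x_{t'}\le x_t\le(1+\eps)x_{t'},\tag{B$'$}\\
(1-\eps)y_{t'}\le y_t\le(1+\eps)y_{t'}.\tag{C$'$}
\end{gather}
Its conclusion is that $\Delta\le f$ or $\min(y_1,y_2)\ge1-f$, where $f=\sqrt\eps\max(1,3\sqrt\eps+3/4)$. We find the best $f$.

\begin{theorem}\label{thm:sharp}
Let $k=2$ and $0<\eps\le1/10$. Put $\alpha=\eps/(1-\eps)$ and $\alpha'=1-(1+\eps)^{-2}$, and let $f=\frac{\sqrt3}2\sqrt\eps+O(\eps)$ be the positive root of
\[
4f^2=\alpha(1-f)^2+\alpha'(1+f)^2 .
\]
Then (A$'$), (B$'$), and (C$'$) imply that $\Delta\le f$ or $\min(y_1,y_2)\ge1-f$. The implication fails for every smaller value of $f$.
\end{theorem}

KMR also asked whether a fair assignment of minimum loss can be found in polynomial time when base rates are equal. (All groups then have the same loss.) The difficulty is that the scores and the contents of the bins are both unknown, and the constraints multiply them together. Our last theorem answers this question, and also closes the factor of five in Theorem~\ref{thm:approx} algorithmically.

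\begin{theorem}\label{thm:alg}
Fix $k$. Given a rational instance and a precision $\delta=2^{-j}$, we can compute the following in time polynomial in the length of the instance and $\log(1/\delta)$:
\begin{itemize}
\item[(i)] a rational $(\eps^*+\delta)$-fair assignment;
\item[(ii)] if the base rates are equal, a rational assignment that is exactly fair and whose loss is within $\delta$ of the minimum over all fair assignments.
\end{itemize}
\end{theorem}

No algorithm with rational output can dispense with $\delta$ in (ii): the Appendix gives a rational two-group instance whose minimum loss is $(77-\sqrt{41})/256$.

\subsection{Further Related Work}

Chouldechova \cite{chouldechova} proved a counterpart of the KMR theorem for binary classifiers. Pleiss et al.\ \cite{pleiss} extended the exact and approximate theorems to general error costs, and showed how to combine calibration with one balance condition by randomly withholding information. They use a separate predictor for each group, so the obstacle in our example does not arise for them. Reich and Vijaykumar \cite{reich} reconcile calibrated scores with equal error rates for the decisions derived from them. Benger and Ligett \cite{benger} find optimal binary classifiers with equal predictive values, using group membership.

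The strongest quantitative forms of the KMR theorem that we know are recent. Elzayn and Goldin \cite{elzayn} give an identity linking the miscalibration, imbalance, and squared error of a globally calibrated score. Smola and Smola \cite[Theorem C.1(ii)]{smola} prove a bound linear in the tolerances, which for an $\eps$-fair assignment gives $\Delta\,\ell_t\le3\eps$. Part (i) of Theorem~\ref{thm:approx} is a variant of this bound, normalized so that the converse in part (ii) holds. The earlier results constrain a given score, and do not determine what an instance permits. In Section~\ref{sec:approx} we give instances in which the loss bound certifies only $\eps^*\ge\eta^2/3$, while $\eps^*$ is in fact of order $\eta$.

Without calibration, balance is a linear constraint on a randomized classifier, a fact used by Hardt et al.\ \cite{hardt}. Tang and Zhang \cite{tang} and Pinz\'on et al.\ \cite{pinzon} study when such constraints leave room for a useful classifier. The construction behind Theorem~\ref{thm:exact} is elementary, and resembles the null-space arguments used for perfect privacy \cite{calmon}.

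Splitting a signal into pieces of small support is a familiar idea in information design. In particular, Feng and Tang \cite{feng} use pairs of events and a grid of scores to obtain an approximation scheme for designing a predictor under a calibration budget. Our decomposition rests on Rockafellar's elementary vectors \cite{rockafellar} and uses no grid. The operation of mixing assignments comes from \cite[Lemma 4.1]{kmr}.

\section{The Characterization Theorem}\label{sec:exact}

\xhdr{Informal overview}
Balance says that the linear function $\pi\mapsto g\tran\pi$ is constant on $H^+$ and constant on $H^-$. A non-trivial fair score must make the two constants different, so the hulls cannot meet. Conversely, if they do not meet, a function that separates them sorts people into two bins in a way that looks the same in every group. With equal base rates, these bins can be calibrated for all groups at once.

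\xhdr{Consequences of calibration}
Since $\sum_b(P-v_bI)X_b=p-g$, every assignment satisfies
\begin{equation}\label{eq:mean}
\left|(1-\rho_t)x_t-\rho_t(1-y_t)\right|=\left|a_t\tran(g-p)\right|\le\kappa_t .
\end{equation}
For a calibrated assignment we therefore have $a_t\tran g=\rho_t$, and also
\begin{equation}\label{eq:second}
\rho_ty_t=\sum_bv_b\,a_t\tran PX_b=\sum_bv_b^2\,a_t\tran X_b,\qquad \ell_t=2\rho_t(1-y_t).
\end{equation}
It follows that the variance of the score in group $t$ is
\begin{equation}\label{eq:var}
\sum_b(v_b-\rho_t)^2\,a_t\tran X_b=\rho_t(y_t-\rho_t)=\rho_t(1-\rho_t)(y_t-x_t).
\end{equation}

\xhdr{The conditions are necessary}
Take a non-trivial fair assignment, with common class averages $x$ and $y$. By \eqref{eq:mean}, $x=\rho_t(x+1-y)$ for all $t$. If two base rates differ then, as in \cite{kmr}, this forces $x=0$ and $y=1$. Hence $g_\sigma=1$ whenever $p_\sigma>0$, and $g_\sigma=0$ whenever $p_\sigma<1$, so prediction is perfect. If the base rates are equal, some non-empty bin has a score other than $\rho$. Applying \eqref{eq:var} to a group represented in that bin gives $y>x$.

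In both cases (i) holds and $y>x$. Since $g\tran\pi$ equals $y$ throughout $H^+$ and $x$ throughout $H^-$, (ii) holds too.

\xhdr{The conditions are sufficient}
With perfect prediction we use the bins $(p,1)$ and $(\e-p,0)$. So suppose that the base rates are equal and the hulls are disjoint. Let $h\ne0$ be the shortest vector in the affine subspace $H^+-H^-$. It is orthogonal to all differences of points of this subspace. Hence $h\tran\pi_t^+$ and $h\tran\pi_t^-$ do not depend on $t$, and the first exceeds the second by $\|h\|_2^2$. Put
\[
X_1=\tfrac12\left(\e+h/\|h\|_\infty\right),\qquad X_0=\e-X_1 .
\]
Then $r^\pm=X_1\tran\pi_t^\pm$ do not depend on $t$, and $r^+>r^-$. With $m=\rho r^++(1-\rho)r^-\in(r^-,r^+)$, we have
\begin{equation}\label{eq:twobins}
AX_1=m\one,\qquad APX_1=\rho r^+\one .
\end{equation}
The scores $v_1=\rho r^+/m>\rho$ and $v_0=\rho(1-r^+)/(1-m)<\rho$ are thus calibrated in every group. The joint distribution of score and class is the same in all groups, which gives (B) and (C). Testing (ii) and finding $h$ require only the solution of linear systems. This proves Theorem~\ref{thm:exact}.

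\xhdr{Returning to the example}
For $0<\eta<1/2$ and $0\le\Delta<1/2$, let
\begin{equation}\label{eq:example}
p=(0,\tfrac12,1),\qquad a_1=(\tfrac12-\eta,\ 2\eta,\ \tfrac12-\eta),\qquad a_2=(\tfrac12-\Delta,\ 0,\ \tfrac12+\Delta).
\end{equation}
The test from the introduction is the case $\Delta=0$. The line $H^+$ passes through $(0,2\eta,1-2\eta)$ and $(0,0,1)$, and the line $H^-$ through $(1-2\eta,2\eta,0)$ and $(1,0,0)$. They meet at $(0,1,0)$, so there is no non-trivial fair assignment, however small $\eta$ is.

\section{The Approximate Theorems}\label{sec:approx}

\subsection{Matching Bounds for Every Instance}

We first prove Theorem~\ref{thm:approx}. The lower bound comes from solving \eqref{eq:mean} for the two extreme groups. For the upper bound, we treat $g$ as a rule for choosing between two bins, and then give the bins new scores.

\xhdr{The lower bound}
Take an $\eps$-fair assignment, and for $t=1,2$ let $\zeta_t=(1-\rho_t)\bar x-\rho_t(1-\bar y)$. Since $\bar x$ and $\bar y$ are within $\eps/2$ of $x_t$ and $y_t$, \eqref{eq:mean} gives $|\zeta_t|\le3\eps/2$. Therefore
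\begin{align*}
\Delta\,\bar x&=\rho_2\zeta_1-\rho_1\zeta_2\le3\rho\,\eps,\\
\Delta\,(1-\bar y)&=(1-\rho_2)\zeta_1-(1-\rho_1)\zeta_2\le3(1-\rho)\,\eps .
\end{align*}
So $\Delta R(g)\le3\eps$. As $\beta(g)\le\eps$, part (i) follows.

\xhdr{Constructing two bins}
Suppose $R=R(g)\le1$, and let $X_1=g$ and $X_0=\e-g$. Write $x_{tb}=X_b\tran\pi_t^-$ and $y_{tb}=X_b\tran\pi_t^+$, and let $\bar x_b,\bar y_b$ be their averages over $t=1,2$. We have $\bar x\le R\rho<1$ and $\bar y\ge1-R(1-\rho)>0$, so the scores
\[
v_b=\frac{\rho\bar y_b}{\rho\bar y_b+(1-\rho)\bar x_b}
\]
are well defined. They satisfy
\begin{equation}\label{eq:pooled}
\rho\,\bar y_b(1-v_b)=(1-\rho)\,\bar x_bv_b .
\end{equation}
Each $v_b$ is non-decreasing in $\bar y_b$ and non-increasing in $\bar x_b$. Substituting the bounds on $\bar x$ and $\bar y$ gives $v_1\ge1-R(1-\rho)$ and $v_0\le R\rho$. Thus both $v_1-v_0$ and $\bar y-\bar x$ are at least $1-R$.

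The new expected scores are $g'=v_0\e+(v_1-v_0)g$. Hence $\beta(g')\le\beta(g)$, and the new averages satisfy $\bar y'-\bar x'\ge(1-R)^2$. Summing \eqref{eq:pooled} over $b$ gives $\rho(1-\bar y')=(1-\rho)\bar x'$, and so
\[
R(g')=\bar x'+1-\bar y'\le1-(1-R)^2\le2R .
\]

\xhdr{The calibration error}
For any group $t$,
\[
a_t\tran(P-v_bI)X_b=\rho_t\,y_{tb}(1-v_b)-(1-\rho_t)\,x_{tb}v_b .
\]
Replacing $x_{tb},y_{tb}$ by $\bar x_b,\bar y_b$ changes this by at most $\beta(g)$. By \eqref{eq:pooled}, the result of the replacement is $(\rho_t-\rho)\big(\bar y_b(1-v_b)+\bar x_bv_b\big)$. Summing over the two bins and using $|\rho_t-\rho|\le\Delta/2$, we get
\[
\kappa_t\le2\beta(g)+\frac\Delta2(1-\bar y'+\bar x')\le2\beta(g)+\Delta R\le5\phi(g).
\]
This proves part (ii). Finally, $g=\rho\e$ has $R(g)=1$ and $\phi(g)=\Delta/3$, while any $g$ with $R(g)>1$ has $\phi(g)\ge\Delta/3$. So $\phi$ has a minimizer with $R(g)\le1$, and $\eps^*\le5\Phi$. This proves Theorem~\ref{thm:approx}.

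\xhdr{Comparison with bounds based on loss}
Take $\Delta=\eta$ in \eqref{eq:example}. The smallest possible losses are $\ell_1=\eta$ and $\ell_2=0$, and inserting them in $\Delta\ell_t\le3\eps$ gives $\eps^*\ge\eta^2/3$. On the other hand, every $g$ satisfies
\[
2\eta(g_3-g_1)=(y_2-y_1)+(x_1-x_2)\le2\beta(g),\qquad \bar y-\bar x=(1-\eta)(g_3-g_1).
\]
Hence $1\le R(g)+\bar y-\bar x\le4\phi(g)/\eta$, so $\eps^*\ge\Phi\ge\eta/4$. The constant score $\rho$ shows that $\eps^*\le\eta/2$.

\subsection{The Best Worst-Case Function}

We now prove Theorem~\ref{thm:sharp}. Like KMR, we compare the odds $o_t=\rho_t/(1-\rho_t)$ of the two groups. We arrange the comparison so that one instance makes every step tight.

The quadratic $4f^2-\alpha(1-f)^2-\alpha'(1+f)^2$ is convex and negative at $0$. It is positive at $1/3$, because $\alpha+4\alpha'<1$ for $\eps\le1/10$. So it has one positive root $f$, and $f<1/3$. The stated expansion follows from $\alpha+\alpha'=3\eps+O(\eps^2)$. The equation for $f$ can be written as
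\begin{equation}\label{eq:f}
(1+f)^2(f-\alpha')=(1-f)^2(f+\alpha),
\end{equation}
which also shows that $f>\alpha'$.

\xhdr{If prediction is far from perfect}
Suppose $y=\min(y_1,y_2)<1-f$. Summing (A$'$) over the bins gives
\[
\frac1{1+\eps}\le y_t+\frac{x_t}{o_t}\le1+\alpha .
\]
We have $y_1\ge y$, and $y_2\le(1+\eps)y$ by (C$'$). Together with (B$'$), this yields
\[
(1+\eps)\,o_2\,(1-y-\alpha')\le x_2\le(1+\eps)x_1\le(1+\eps)\,o_1\,(1-y+\alpha).
\]
Since $1-y>f>\alpha'$ and $\rho_1(1-\rho_2)\le(1-\Delta)^2/4$, we obtain
\[
\left(\frac{1+\Delta}{1-\Delta}\right)^2\le1+\frac{\Delta}{\rho_1(1-\rho_2)}=\frac{o_2}{o_1}\le\frac{f+\alpha}{f-\alpha'}=\left(\frac{1+f}{1-f}\right)^2 .
\]
Therefore $\Delta\le f$.

\xhdr{A tight instance}
Set
\begin{align*}
\rho_1&=(1-f)/2, & y_1&=1-f, & q_1&=(1-\eps)y_1,\\
\rho_2&=(1+f)/2, & y_2&=(1+\eps)y_1, & q_2&=(1+\eps)y_2 .
\end{align*}
Since $\alpha'<f<1/3$ and $\eps\le1/10$, we have $\rho_t<q_t<1$. Give a fraction $\rho_t/q_t$ of group $t$ a feature vector of its own, with $p_\sigma=q_t$, and put these people in a bin of score $y_t$. Everyone else has $p_\sigma=0$ and score $0$. Conditions (A$'$) and (C$'$) hold by construction. Also $x_t=o_t(y_t/q_t-y_t)$, so
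\[
x_1=o_1(f+\alpha),\qquad x_2=(1+\eps)\,o_2(f-\alpha').
\]
By \eqref{eq:f}, $x_2=(1+\eps)x_1$, which gives (B$'$). In this instance $\Delta=1-y_1=f$, so no smaller value will do. This proves Theorem~\ref{thm:sharp}.

\section{Minimizing Unfairness and Loss}

The proof of Theorem~\ref{thm:alg} has two steps. We first describe everything that risk assignments can achieve by a convex program of polynomial size. Solving this program numerically leaves a small imbalance, and we then show how to cancel it exactly.

\subsection{Characterization of Achievable Assignments}

The idea is to describe a bin by its {\em residual} $z_b=(P-v_bI)X_b$. The quantities we care about depend only on the residuals:
\begin{equation}\label{eq:resid}
g=p-\sum_bz_b,\qquad\kappa_t=\sum_b|a_t\tran z_b| .
\end{equation}
The score matters only in determining how many people are needed to produce a given residual, and this number is convex in the score.

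Call $c\in\R^n$ a {\em circuit} if $\|c\|_1=1$ and $(c,Ac)$ has minimal support among the non-zero vectors of the subspace $\{(z,Az):z\in\R^n\}$. This subspace is the kernel of the $k$-row matrix $[A\ \ {-I}]$. A minimal support therefore has at most $k+1$ elements, and it determines $c$ up to sign. So there are at most $2(n+k)^{k+1}$ circuits, and for fixed $k$ they can be listed in polynomial time.

We use the conformal decomposition theorem \cite{rockafellar}: every $z\in\R^n$ is a non-negative combination of circuits $c$ such that each non-zero coordinate of $(c,Ac)$ has the same strict sign as the corresponding coordinate of $(z,Az)$.

For a circuit $c$, define the interval
\[
J_c=\{v\in[0,1]:\ c_\sigma(p_\sigma-v)>0\text{ whenever }c_\sigma\ne0\}.
\]
Let $\C$ be the set of circuits with $J_c\ne\emptyset$, and let $\C_0=\{c\in\C:Ac=0\}$.

\begin{lemma}\label{lem:circuits}
There is an assignment with expected scores $g$ and calibration errors $\kappa_1,\dots,\kappa_k$ if and only if there are $\lambda_c\ge0$ and $v_c\in J_c$, for $c\in\C$, such that
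\begin{gather}
g=p-\sum_c\lambda_cc,\qquad\kappa_t=\sum_c\lambda_c|a_t\tran c|\quad\text{for all }t,\label{eq:linear}\\
\sum_{c:\,c_\sigma\ne0}\frac{\lambda_cc_\sigma}{p_\sigma-v_c}\le1\quad\text{for all }\sigma.\label{eq:packing}
\end{gather}
The assignment is calibrated exactly when $\lambda$ is supported on $\C_0$.
\end{lemma}

\begin{proof}
Given $\lambda$ and $v$, create for each $c$ a bin of score $v_c$ containing a fraction $\lambda_cc_\sigma/(p_\sigma-v_c)$ of each $\sigma$ with $c_\sigma\ne0$. Its residual is $\lambda_cc$. By \eqref{eq:packing} no feature vector is overused. Put what remains of each $\sigma$ in a bin of score $p_\sigma$, whose residual is $0$. Then \eqref{eq:resid} gives \eqref{eq:linear}.

Conversely, take an assignment and decompose each residual conformally as $z_b=\sum_c\lambda_{bc}c$. If $\lambda_{bc}>0$ and $c_\sigma\ne0$, then $c_\sigma$ has the sign of $z_{b\sigma}=(p_\sigma-v_b)X_{b\sigma}$. Hence $v_b\in J_c$ whenever $\lambda_{bc}>0$. The sign condition on $Ac$ gives $|a_t\tran z_b|=\sum_c\lambda_{bc}|a_t\tran c|$. So $\lambda_c=\sum_b\lambda_{bc}$ satisfies \eqref{eq:linear}.

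Let $v_c=\sum_b\lambda_{bc}v_b/\lambda_c\in J_c$, choosing any point of $J_c$ if $\lambda_c=0$. For $c_\sigma\neq0$, the function $v\mapsto c_\sigma/(p_\sigma-v)=|c_\sigma|/|p_\sigma-v|$ is convex on $J_c$. By Jensen's inequality,
\[
\sum_{c:\,c_\sigma\ne0}\frac{\lambda_cc_\sigma}{p_\sigma-v_c}
\le\sum_{b:\,v_b\ne p_\sigma}\ \sum_c\frac{\lambda_{bc}c_\sigma}{p_\sigma-v_b}
=\sum_{b:\,v_b\ne p_\sigma}X_{b\sigma}\le1 .
\]
The last claim of the lemma is immediate from \eqref{eq:linear}.
\end{proof}

\xhdr{A convex body}
Let $N=|\C|$. Each $J_c$ is relatively open in $[0,1]$, with endpoints $l_c<r_c$ in the set $\{0,1,p_1,\dots,p_n\}$. Let $\gamma$ be the least distance between distinct members of this set. We change variables to $s_c,s_c'\ge0$, where $\lambda_c=s_c+s_c'$ and $\lambda_cv_c=s_cl_c+s_c'r_c$. Then \eqref{eq:packing} becomes
\begin{equation}\label{eq:cone}
\sum_{c:\,c_\sigma\ne0}\frac{|c_\sigma|\,(s_c+s_c')^2}{s_c|p_\sigma-l_c|+s_c'|p_\sigma-r_c|}\le1\quad\text{for all }\sigma .
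\end{equation}
We read $0/0$ as $0$ and any other division by zero as $\infty$. This convention excludes exactly the points at which some $c$ has $\lambda_c>0$ and $v_c\notin J_c$.

Each term is the square of a linear function divided by a non-negative linear function, so \eqref{eq:cone} defines a closed convex set $K\subseteq\R_{\ge0}^{2N}$. Each term is at least $\lambda_c|c_\sigma|$, so $\sum_c\lambda_c\le n$ on $K$. With $\theta=\gamma/(16N)$, each term is at most $1/N$ when $s_c,s_c'\in[\theta,2\theta]$, so $K$ contains the cube $[\theta,2\theta]^{2N}$. Membership of a rational point in $K$ can be tested exactly in polynomial time.

The same construction with $\C_0$ in place of $\C$ gives a body $K_0$ describing the calibrated assignments. (If there are no circuits to use, the body is a single point and there is nothing to optimize.)

\begin{lemma}\label{lem:opt}
Fix $k$, and let $F$ be the maximum of a given list of rational affine functions of $(g,\kappa_1,\dots,\kappa_k)$. The minimum of $F$ over all assignments is attained, and a rational assignment within $\delta$ of it can be found in time polynomial in the input length and $\log(1/\delta)$. The same holds over all calibrated assignments.
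\end{lemma}

\begin{proof}
By Lemma~\ref{lem:circuits}, we are minimizing a convex piecewise linear function over the compact set $K$; the argument for $K_0$ is identical. We use the following consequence of the ellipsoid method \cite[Section 4.3]{gls}. Suppose a convex body is given by a membership oracle, the center and radius $r$ of a ball inside it, and the radius of a ball containing it. Let a convex function be given by an evaluation oracle. Then, in oracle time polynomial in the length of these data and $\log(1/\delta')$, one can find a rational point within $\delta'$ of the body whose value is at most $\delta'$ above that of every point at depth at least $\delta'$ in the body.

Moving this point a fraction $\delta'/r$ of the way to the center puts it in $K$. The same move takes a true minimizer to depth at least $\delta'$. The numbers $1/r$, the diameter of $K$, and the Lipschitz constant of $F$ are at most exponential in a polynomial of the input length. So a choice of $\delta'$ with polynomially many bits makes the total error at most $\delta$. The construction in Lemma~\ref{lem:circuits} turns the point into a rational assignment.
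\end{proof}

Taking $F=\max\{\kappa_1,\dots,\kappa_k,\beta(g)\}$ proves part (i) of Theorem~\ref{thm:alg}.

\subsection{Restoring Exact Fairness with Equal Base Rates}

Now suppose that all base rates equal $\rho$. If $H^+$ meets $H^-$, then by Theorem~\ref{thm:exact} the constant score $\rho$ is optimal. Otherwise \eqref{eq:twobins} shows that the system
\begin{equation}\label{eq:w}
Aw=0,\qquad APw=\one
\end{equation}
has the solution $w=(X_1-m\e)/(\rho r^+-\rho m)$, which we fix.

Extending a term from \cite{kmr}, we call $d=(y_1-y_t)_{t=2}^k$ the {\em fairness difference} of a calibrated assignment. By \eqref{eq:mean}, the assignment is fair exactly when $d=0$. The next lemma says that every fairness difference can be reversed on a smaller scale. The idea is to move all the scores close to $\rho$ by polynomial interpolation. This produces bins with negative entries, but near $\rho$ there are strictly positive calibrated bins that can absorb them.

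\begin{lemma}\label{lem:reverse}
For every calibrated assignment with fairness difference $d$, there are $\xi>0$ and a calibrated assignment with fairness difference $-\xi d$. For rational data, both are rational and computable in polynomial time.
\end{lemma}

\begin{proof}
Let the given bins be $(X_b,v_b)$ for $b=1,\dots,B$. For $i=1,\dots,B$ put
\[
u_i=\rho+\frac{2i-B-1}{2B\|w\|_\infty},\qquad E_i=\e+(u_i-\rho)w .
\]
Every coordinate of $E_i$ is at least $1/2$, and $\sum_iE_i=B\e$. By \eqref{eq:w}, $AE_i=\one$ and $APE_i=u_i\one$. In particular $u_i\in[0,1]$. Define
\[
T_{ib}=\frac{\prod_{b'\ne b}(u_i-v_{b'})}{\prod_{j\ne i}(u_i-u_j)},\qquad
\tau_i=\frac{\prod_b(u_i-v_b)}{\prod_{j\ne i}(u_i-u_j)},\qquad
Y_i=\sum_bT_{ib}X_b .
\]
Then $u_iT_{ib}=v_bT_{ib}+\tau_i$. Also $\sum_iT_{ib}=1$, since by Lagrange interpolation at $u_1,\dots,u_B$ this sum is the leading coefficient of $\prod_{b'\ne b}(u-v_{b'})$. Writing $\tau=\sum_i\tau_i$ and $\tau'=\sum_iu_i\tau_i$, these two facts give
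\begin{equation}\label{eq:moments}
\sum_iY_i=\e,\qquad\sum_iu_iY_i=g+\tau\e,\qquad\sum_iu_i^2Y_i=\sum_bv_b^2X_b+\tau g+\tau'\e .
\end{equation}
Because the given assignment is calibrated, we have $Ag=\rho\one$ and
\begin{equation}\label{eq:Y}
A(P-u_iI)Y_i=\sum_bT_{ib}(v_b-u_i)AX_b=-\tau_i\one .
\end{equation}

Let $m_i=a_1\tran Y_i$ and $Z_i=Y_i+\tau_iw-m_iE_i$. These vectors have three properties.
\begin{itemize}
\item $A(P-u_iI)Z_i=0$. This follows from \eqref{eq:Y}, since $A(P-u_iI)$ sends $w$ to $\one$ and $E_i$ to $0$.
\item $\sum_iZ_i=0$. Indeed, \eqref{eq:moments} gives $\sum_im_i=1$ and $\sum_im_iu_i=\rho+\tau$, so $\sum_im_iE_i=\e+\tau w$.
\item $\sum_iu_i^2AZ_i$ differs from $\rho\,(y_1,\dots,y_k)\tran$ by a multiple of $\one$. This follows from $AZ_i=AY_i-m_i\one$, \eqref{eq:moments}, and \eqref{eq:second}.
\end{itemize}
Take $\xi=1/\big(2B(1+\max_i\|Z_i\|_\infty)\big)$, and form the bins $(E_i/B-\xi Z_i,\ u_i)$. They are non-negative by the choice of $\xi$, calibrated by the first property, and sum to $\e$ by the second. By the third property and \eqref{eq:second}, their fairness difference is $-\xi d$. The formulas involve only sums and products of polynomially many rationals, nested to a fixed depth, so all numbers have polynomial length.
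\end{proof}

\xhdr{Cancelling a fairness difference}
We can mix assignments by scaling their bins with non-negative weights of sum $1$ and listing all the bins together. Mixing preserves calibration and acts linearly on $g$, and hence on $y_1$ and $d$.

Consider the calibrated assignments given by the following points of $K_0$: the origin, and for each $c\in\C_0$ the point with $s_c=s_c'=\theta$ and all other coordinates zero. Since $d$ is an affine function of $\lambda$, the span of their fairness differences contains the fairness difference of every calibrated assignment. Choose a basis $d^{(1)},\dots,d^{(q)}$ of this span from among them. Lemma~\ref{lem:reverse} supplies assignments with differences $-\xi_id^{(i)}$.

Now take any calibrated assignment, with values $y_1$ and $d$, and write $-d=\sum_i\omega_id^{(i)}$. Give this assignment weight $1$. For each $i$, give weight $\omega_i$ to the $i$th basis assignment if $\omega_i\ge0$, and weight $|\omega_i|/\xi_i$ to its reversal otherwise. The total added weight $W$ is at most $M\|d\|_\infty$, where $M$ is a rational of polynomial length computed in advance from the $\xi_i$ and a left inverse of the basis matrix. (If $q=0$, take $M=0$.) Dividing the weights by $1+W$ and mixing gives an exactly fair assignment whose positive-class average is at least
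\begin{equation}\label{eq:repair}
\frac{y_1}{1+W}\ge y_1-W\ge y_1-M\|d\|_\infty .
\end{equation}

\xhdr{The algorithm}
Let $y^*$ be the largest positive-class average of a fair assignment; it is attained because $K_0$ is compact. Apply Lemma~\ref{lem:opt} over calibrated assignments, with $F=M\|d\|_\infty-y_1$ and precision $\delta/2$. Fair assignments have $d=0$, so the result satisfies $y_1-M\|d\|_\infty\ge y^*-\delta/2$. Cancel its fairness difference as above. By \eqref{eq:repair}, we obtain a rational fair assignment with positive-class average at least $y^*-\delta/2$. By \eqref{eq:second}, its loss is within $\delta$ of the minimum. This proves Theorem~\ref{thm:alg}.

\section{Conclusion}

Two things can prevent a fair score from carrying any information. One is a difference in base rates under imperfect prediction, as KMR found. The other is an intersection between the affine hulls of the positive and negative classes. When neither is present a non-trivial fair score exists, and for a fixed number of groups one of nearly minimum loss can be computed efficiently. When exact fairness is out of reach, one linear program gives the unavoidable violation to within a constant factor.

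Several questions remain. The running time in Theorem~\ref{thm:alg} is exponential in the number of groups, and we do not know whether this is necessary. We have not determined the best constant in Theorem~\ref{thm:approx}. Finally, for arbitrary base rates, Lemma~\ref{lem:opt} computes to any precision the least imbalance in one class that is compatible with exact calibration. It does not decide in polynomial time whether this least imbalance is exactly zero.

\section*{Appendix: Irrationality of the Minimum Loss}

Consider the instance
\[
p=(0,1,1,\tfrac12,1),\qquad a_1=(\tfrac14,\tfrac18,\tfrac58,0,0),\qquad a_2=(0,0,\tfrac14,\tfrac12,\tfrac14),
\]
in which both base rates are $3/4$. We find its minimum fair loss using Lemma~\ref{lem:circuits}, which is unaffected by rescaling the circuits.

The minimal supports in the kernel of $A$ are $\{1,2\}$, $\{4,5\}$, and $\{i,3,j\}$ with $i\in\{1,2\}$ and $j\in\{4,5\}$. In a triple, coordinate $3$ has the opposite sign to the other two. Since $p_3=1$, a triple gives a member of $\C_0$ only if $p_i,p_j<1$. So, up to scale, $\C_0$ consists of
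\[
c=(-1,2,0,0,0),\qquad c'=(-5,0,2,-1,0),\qquad c''=(0,0,0,-1,2).
\]
Call their weights $\lambda,\lambda',\lambda''$ and their scores $v\in(0,1)$ and $v',v''\in(\frac12,1)$. By \eqref{eq:linear},
\[
\rho y_1=\frac34-\frac{\lambda+5\lambda'}4,\qquad\rho y_2=\frac58-\frac{\lambda'+\lambda''}4 .
\]
Fairness is therefore the equation $\lambda+4\lambda'=\frac12+\lambda''$, and the loss of a fair assignment is $\frac14+\frac12(\lambda'+\lambda'')$.

For $\sigma=2,3$, constraint \eqref{eq:packing} says that $v\le1-2\lambda$ and $v'\le1-2\lambda'$. Fairness then gives $0<1-2\lambda\le8\lambda'$, and the constraint for $\sigma=1$ yields
\[
1\ge\frac\lambda v+\frac{5\lambda'}{v'}\ge\frac{\lambda}{1-2\lambda}+\frac{5\lambda'}{1-2\lambda'}\ge\frac1{16\lambda'}-\frac12+\frac{5\lambda'}{1-2\lambda'} .
\]
Clearing denominators gives $128\lambda'^2-26\lambda'+1\le0$, so $\lambda'\ge(13-\sqrt{41})/128$.

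This value of $\lambda'$ is feasible with $\lambda''=0$, $\lambda=\frac12-4\lambda'$, $v=8\lambda'$, and $v'=1-2\lambda'$. The constraints for $\sigma=1,2,3$ hold with equality, the one for $\sigma=4$ reduces to $\lambda'\le1/6$, and the one for $\sigma=5$ is vacuous. The minimum loss is thus
\[
\frac14+\frac{13-\sqrt{41}}{256}=\frac{77-\sqrt{41}}{256}.
\]

\end{document}
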